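\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ab}{\overline{A}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Stability of a characterization by losses]
{Stability of the characterization of Poisson arrivals by losses in
$GI/GI/1/n$ queues with NWUE input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $GI/GI/1/n$ queues with load $1$, a continuous NWUE
interarrival time distribution, and a fixed service time distribution
with finite variance. Let $L_n$ be the number of losses in a busy period.
We study the best lower bound for $\sup_n\E L_n-1$ when the squared
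coefficient of variation of the interarrival time is at least $1+2x$.
This bound is positive for all $x>0$ if and only if the service time is
nonlattice. It is of order $x$ as $x\to0$ if and only if the service time
satisfies Cram\'er's condition. If the service time takes $d\geq2$ values,
then for almost every choice of these values the bound is
$x^{(2d-2)/(2d-3)+o(1)}$.
\end{abstract}
\maketitle

\section{Introduction}

\noindent The number $L_n$ of customers lost during a busy period of a
single-server queue with $n$ waiting places has a well-known invariance
property. If arrivals are Poisson and the load is $1$, then $\E L_n=1$
for every $n$ and every service time distribution. This is due to Abramov
\cite{A97}; other proofs were given by Righter \cite{R} and Wolff
\cite{W}, and batch arrivals were treated in \cite{A01}. Wolff also showed
that at load $1$ the equality turns into $\E L_n\geq1$ for NWUE
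interarrival times. Pek\"oz, Righter and Xia \cite{PRX} obtained a
converse for exponential service: the equalities $\E L_n=1$ force Poisson
arrivals. Abramov \cite{A12} gave such a characterization for general
service times, and for batches, under the assumption that the interarrival
times are NWUE.

The present paper asks how far the characterization in \cite{A12} can be
made quantitative. If all the numbers $\E L_n$ are close to $1$, must the
arrivals be close to Poisson, and how close? Stability questions of this
kind are classical for other characterizations of the exponential law
\cite{AV}. For loss systems, the continuity theorems of \cite{A05,A08} go
in the opposite direction, from nearly exponential distributions to
estimates of losses, and we know of no earlier quantitative converse. The
answer turns out to depend on the arithmetic of the service times.

Customers arrive and are served one at a time, in order of arrival, and
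$n=0,1,\ldots$ does not count the place at the server. The interarrival
times $\tau_i$ and the positive service times $\chi_i$ form independent
i.i.d.\ sequences with distribution functions $A$ and $B$. We write
$\tau,\chi$ for generic copies, put $\Ab=1-A$, and assume throughout that
\[
\E\tau=\E\chi=1,\qquad \E\chi^2<\infty .
\]
Let $\NN$ be the set of continuous $A$ with mean $1$ that are NWUE, that
is, satisfy $\E\{\tau-x\,|\,\tau>x\}\geq1$ for $x\geq0$. With $B$ fixed,
put
\[
\Delta=\Delta(A)=\sup_{n\geq0}\E L_n-1,\qquad
\eps=\eps(A)=\tfrac12(\mathsf{Var}\,\tau-1).
\]
Both quantities lie in $[0,\infty]$ for $A\in\NN$. The second measures the
distance from Poisson arrivals: as we recall below,
\begin{equation}\label{kant}
\int_0^\infty|\Ab(x)-e^{-x}|\,\dd x\leq2\eps .
\end{equation}
The best lower bound for $\Delta$ in terms of $\eps$ is the nondecreasing
function
\[
\psi(x)=\inf\{\Delta(A):\ A\in\NN,\ \eps(A)\geq x\},\qquad x>0 .
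\]
We call $B$ \emph{lattice} if it is concentrated on the integer multiples
of one positive number, and we write $\beta(\xi)=\E e^{i\xi\chi}$.

\begin{thm}\label{thm1}
For every $B$ with mean $1$ and finite variance, $\psi(x)=O(x)$ as
$x\to0$. Moreover:
\begin{enumerate}
\item[(i)] $\psi(x)>0$ for all $x>0$ if and only if $B$ is not lattice;
\item[(ii)] $\psi(x)\geq x^p$ for some $p>0$ and all small $x$ if and only
if $|1-\beta(\xi)|\geq\xi^{-q}$ for some $q>0$ and all large $\xi$;
\item[(iii)] $\liminf_{x\to0}\psi(x)/x>0$ if and only if Cram\'er's
condition $\limsup_{\xi\to\infty}|\beta(\xi)|<1$ holds.
\end{enumerate}
\end{thm}

Cram\'er's condition holds whenever $B$ has an absolutely continuous
component. It fails when $\chi$ takes finitely many values
$b_1<\dots<b_d$. In that case, for $d\geq2$, put
\[
\theta=(\theta_1,\ldots,\theta_{d-1})
=\frac{(b_1,\ b_3-b_1,\ \ldots,\ b_d-b_1)}{b_2-b_1}.
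\]
Call the values \emph{generic} if for every $\eta>0$, uniformly over boxes
$\Pi\subset[0,1)^{d-1}$ with sides parallel to the axes,
\begin{equation}\label{disc}
\#\{1\leq q\leq Q:\ q\theta\bmod1\in\Pi\}=Q\,\mathrm{vol}\,\Pi+O(Q^\eta).
\end{equation}
This property depends only on the ratios of the values. It holds for
Lebesgue almost every $\theta$ by a theorem of Schmidt \cite{S}. By a
theorem of Niederreiter \cite{N}, it also holds whenever
$1,\theta_1,\ldots,\theta_{d-1}$ are algebraic and linearly independent
over $\mathbb{Q}$.

\begin{thm}\label{thm2}
Suppose that $\chi$ has mean $1$ and takes exactly $d\geq2$ values, which
are generic. Then
\[
\psi(x)=x^{\frac{2d-2}{2d-3}+o(1)}\qquad\text{as }x\to0 .
\]
\end{thm}

For example, the exponent is $2$ if the values are proportional to
$1,\sqrt2$, and $4/3$ if they are proportional to $1,\sqrt2,\sqrt3$. If
they are proportional to $1,2$, or if the service time is constant, there
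is no stability at all. The interarrival distributions in all our examples
have densities, so these effects are not caused by ties between arrivals
and departures. The examples also limit any quantitative form of the batch
theorem of \cite{A12}, of which single customers are a special case. The
lower bounds are proved for single customers only.

Our starting point is Wolff's use of Wald's identity \cite{W}, which also
underlies \cite{A12}. We combine it with ladder height identities and the
standard Fourier methods for local limit theorems. They show that $\Delta$
can be much smaller than $\eps$ only if $\chi-\tau$ is nearly concentrated
on a lattice with span of order $\eps$. The exact exponent comes from a
further consequence of the NWUE property: the accumulated deviations from
this lattice must be of one sign, and so cannot cancel.

\section{Proof of the main results}

\noindent The letters $c,C$ denote positive constants that may change from
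line to line. Unless stated otherwise, they depend only on $B$. We write
$x\asymp y$ for $cy\leq x\leq Cy$. The fractional part of $x$ is
$\langle x\rangle$, and $\|x\|$ is the distance from $x$ to $\mathbb{Z}$.

\subsection{A formula for the losses}
For $A\in\NN$ put $g(x)=0$ for $x<0$ and
\begin{equation}\label{g}
g(x)=\int_x^\infty\Ab(y)\,\dd y-\Ab(x)=A(x)-\int_0^x\Ab(y)\,\dd y,
\qquad x\geq0 .
\end{equation}
The NWUE property says that $g\geq0$. The first expression then shows that
$\Ab>0$ everywhere, and the second that $A(x)\geq x/(1+x)$. The function
$g$ is continuous, $g(x)+x$ is nondecreasing, and $\int g=\eps$. From the
second expression and $g\geq0$ we get, for $y\geq0$ and $u>0$,
\begin{align}
g(y+u)&\geq g(y)-u\Ab(y),\label{g1}\\
g(y)&\geq u\Ab(y+u)-\PP\{y<\tau\leq y+u\},\label{g2}\\
g(y)&\geq \PP\{0<y-\tau<u\}-u\,\PP\{y-\tau<u\}.\label{g3}
\end{align}
Solving \eqref{g} gives
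$\Ab(x)-e^{-x}=\int_0^xe^{y-x}g(y)\,\dd y-g(x)$, which proves
\eqref{kant}. Thus, along any sequence with $\eps\to0$, we have
$\Ab(x)\to e^{-x}$ uniformly and $\E\tau^2\to2$. In particular, $\tau^2$
is uniformly integrable along such a sequence.

Let customer $1$ start a busy period. Attach $\chi_i$ to the $i$th
arrival, whether it is lost or not, and let $\tau_i$ be the time to the
next arrival. Let $N$ be the number of arrivals in the busy cycle, and
$V_i$ the workload just after the $i$th arrival. Write
$m(x)=\E\{\tau-x\,|\,\tau>x\}=1+g(x)/\Ab(x)$.

\begin{lem}\label{lemW}
For $A\in\NN$ and every $n$,
\[
\E L_n-1=\E\sum_{i=1}^Ng(V_i)=\E\,m(V_N)-1 .
\]
\end{lem}

\begin{proof}
At the start of any service, there is a fixed positive conditional
probability that the next $n+2$ service times are at most $1$ and the next
complete interarrival time exceeds $n+2$. The busy period then ends within
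$n+2$ services. Hence the busy period has finite mean. So does $N$, since
$\sum_{i\leq N}\min(\tau_i,1)$ exceeds the busy period by at most $1$.

As in \cite{W}, Wald's identity gives $\E N=\E(N-L_n)+\E I$, where
$I=\tau_N-V_N$ is the idle time. So $\E L_n=\E I$. Finally,
$\{N=i\}=\{N\geq i,\ \tau_i>V_i\}$ almost surely, and $\tau_i$ is
independent of the pair formed by $V_i$ and the indicator of
$\{N\geq i\}$. Integrating out $\tau_i$ gives both formulas.
\end{proof}

\begin{rem}
The exact characterization needs the convention $A(0)=0$. Let $\chi=1$.
Let $\tau=0$ with probability $1/2$, and otherwise let $\tau-1$ be
standard exponential. Then $\E\tau=1$ and $m(x)=\max(2-x,1)$, so $A$ is
NWUE. The proof of Lemma \ref{lemW} still applies. Just after each
arrival, either a service is starting or somebody is waiting, so
$V_i\geq1$. Hence $\E L_n=1$ for all $n$.
\end{rem}

Put $\zeta_i=\chi_i-\tau_i$, $S_k=\zeta_1+\dots+\zeta_k$,
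$T=\min\{k\geq1:S_k\leq0\}$, and
\[
U(\dd x)=\sum_{k\geq0}\PP\{S_k\in\dd x,\ T>k\},\qquad
H(\dd x)=\sum_{k\geq1}\frac1k\PP\{S_k\in\dd x,\ S_k>0\}.
\]
None of the first $n+1$ customers is lost. Letting $n\to\infty$ in Lemma
\ref{lemW} therefore gives
\begin{equation}\label{inf}
\Delta\geq\int\E g(x+\chi)\,U(\dd x).
\end{equation}
Taking $n=0$ instead gives
\begin{equation}\label{zero}
\Delta\geq\E R(\chi),\qquad
R(t)=\sum_{j\geq0}\E g(t-\tau_1-\dots-\tau_j).
\end{equation}
We shall use the following classical facts.

\begin{lem}\label{lemF}
(Duality and the Spitzer--Baxter identity; see
\cite[XII.2 and XVIII.3]{F}.) The measure $U$ is the renewal measure of
the strict ascending ladder heights of $S_k$. The measure
$U_-(\dd y)=\sum_{k\geq0}\PP\{S_1,\ldots,S_k\leq0,\ -S_k\in\dd y\}$ is the
renewal measure of the absolute values of the weak descending ladder
heights. For $\lambda>0$,
\[
\int e^{-\lambda x}U(\dd x)=\exp\int e^{-\lambda x}H(\dd x).
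\]
\end{lem}

Expanding and differentiating the exponential, we obtain
\begin{equation}\label{UH}
U\geq H,\qquad xU(\dd x)=(xH(\dd x))*U .
\end{equation}

\begin{lem}\label{lemU}
For all $A\in\NN$ and $x\geq0$ we have $U[x,x+1]\leq C$. There is a
constant $\ell$ such that $U[x,x+\ell]\geq1/2$ for all $x\geq0$, provided
that $\sup_y|\Ab(y)-e^{-y}|$ is small enough.
\end{lem}

\begin{proof}
Let $\Gamma$ be the first ascending ladder height. The first claim follows
from $\PP\{\Gamma\geq1/2\}\geq\PP\{\chi\geq1\}A(1/2)\geq c$.

Under the additional assumption, $\PP\{\zeta\leq-1\}\geq c$. Hence
$U_-[0,y]\leq C(1+y)$ and
\[
\PP\{\Gamma>x\}=\int\PP\{\zeta>x+y\}\,U_-(\dd y)
\leq C\,\E\{1+\chi;\ \chi>x\}.
\]
The right side is integrable in $x$, because $\E\chi^2<\infty$. The
probability that no ladder point falls in $[x,x+\ell]$ is at most
$C\sum_{j\geq0}\PP\{\Gamma>\ell+j\}$, which is below $1/2$ for large
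$\ell$.
\end{proof}

\subsection{The examples}

\begin{lem}\label{lemE}
There is $c_0>0$ such that, for $0<h\leq1$ and $0\leq z\leq h$, we have
$\psi(c_0h)\leq h$ and
\[
\psi(c_0h)\leq2z+Ch\Big(z+\E\Big\langle\frac{z-\chi}h\Big\rangle\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Take $0<u\leq h/2$. Let $m=1$ on $[0,z]$. On each interval
$[z+jh,z+(j+1)h]$, $j\geq0$, let $m$ rise linearly from $1$ to $1+h-u$
over a length $u$, and then fall back to $1$ with slope $-1$. Put
\[
\Ab(x)=\frac1{m(x)}\exp\Big(-\int_0^x\frac{\dd y}{m(y)}\Big).
\]
Since $m'\geq-1$, this defines a distribution with a density, supported on
$[0,z]$ and the intervals $[z+jh,z+jh+u]$. Its mean residual life is $m$,
so $A\in\NN$ and $\eps=\int(m-1)\Ab\geq c_0h$, with $c_0$ absolute. By
Lemma \ref{lemW}, $\E L_n\leq1+h$. This proves the first bound.

For the second, note that $m(x)-1\leq h\langle(z-x)/h\rangle$ for all
$x\geq0$, and that
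\[
z-V_N=zL_n+\sum_{i<N}(\tau_i-z)+\sum_{i\leq N,\ i\text{ served}}(z-\chi_i).
\]
The fractional part is subadditive, and $N\leq T$. Therefore
\[
m(V_N)-1\leq zL_n+h\min\Big(1,\sum_{i\leq T}\omega_i\Big),\qquad
\omega_i=\Big\langle\frac{\tau_i-z}h\Big\rangle
+\Big\langle\frac{z-\chi_i}h\Big\rangle .
\]
Since $A(z)\leq z$, we have
$\E\omega_i\leq\delta:=u/h+z+\E\langle(z-\chi)/h\rangle\leq3$.

Let $T'$ be the first $k\geq1$ with $S_k\notin(0,x]$. Then
$\E T'\leq U[0,x]\leq C(1+x)$. Wald's identity $\E S_{T'}=0$ gives
$x\PP\{T'<T\}\leq\E|S_T|\leq\max m\leq2$. Hence, for every $n$,
\[
\E L_n-1\leq2z+h\big(\delta\,\E T'+\PP\{T'<T\}\big)
\leq2z+Ch\big(\delta(1+x)+1/x\big).
\]
Take $x=\delta^{-1/2}$, and then let $u\to0$.
\end{proof}

\subsection{Nonlattice service times}

\begin{lem}\label{lemQ}
If $B$ is not lattice, $A_i\in\NN$ and $\Delta(A_i)\to0$, then
$\eps(A_i)\to0$.
\end{lem}

\begin{proof}
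Passing to a subsequence, assume that $A_i$ converges weakly to a
distribution $A$, whose mean is at most $1$. Define $g$ by the second
expression in \eqref{g}. Then $g_i\to g$ at continuity points, so
$g\geq0$. Let $F=\{x>0:g(x-)=0\}$, and let $G$ be the closed additive
semigroup generated by $\supp B-\supp A$.

The functions $g_i(x)+x$ are nondecreasing. So a positive point outside
$F$ has a neighbourhood on which $g_i$ is bounded away from zero,
uniformly for large $i$. By \eqref{inf}, $U\geq H$ and \eqref{zero}, the
set $F$ therefore contains, for every $b\in\supp B$,
\begin{enumerate}
\item[(a)] all points $b+x$ with $x\in G$ and $x>0$;
\item[(b)] all positive points $b-t_1-\dots-t_j$ with
$t_1,\ldots,t_j\in\supp A$.
\end{enumerate}

Since $\PP\{\chi>1\}>0$, the semigroup $G$ has a positive element, and $F$
is unbounded. Hence $g(\infty)=0$, so $A$ has mean $1$ and both
expressions in \eqref{g} are valid. Consequently $\Ab>0$ everywhere. Now
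$G$ has elements of both signs and is therefore a group. Also
$F\cup\{0\}\subset\supp A$, since otherwise $g$ would be negative just to
the right of a point of $F\cup\{0\}$. In particular $G\supset\supp B$, and
so $G=\mathbb{R}$.

Take $b'<b''$ in $\supp B$. By (a), $(b',\infty)\subset F\subset\supp A$.
By (b), $(0,b''-b')\subset F\subset\supp A$. By (b) again,
$(0,b'')\subset F$. Thus $g=0$, and $A$ is exponential.

It remains to control the tails. By \eqref{inf} and $B(2)\geq1/2$, for
each $i$ there is $b\leq2$ with
$\int g_i(x+b)\,U_i(\dd x)\leq2\Delta(A_i)$. For $y\geq2$ and large $i$,
\eqref{g1} and Lemma \ref{lemU} give
\[
g_i(y)\leq\ell\Ab_i(y)+2\int_{y\leq x+b\leq y+\ell}g_i(x+b)\,U_i(\dd x).
\]
Integrate over $y\geq M$, where $M\geq2$. Since $\int_0^Mg_i\to0$ and
$\int_M^\infty\Ab_i\to e^{-M}$, we get
$\limsup\eps(A_i)\leq\ell e^{-M}$. Now let $M\to\infty$.
\end{proof}

\subsection{Finding a lattice}
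In this subsection and the next, $B$ is nondegenerate, so that
$0<B(1)<1$. We assume that $A\in\NN$ and that $\eps>0$ is sufficiently
small, and we put
\[
r=\Delta/\eps,\qquad\sigma^2=1+\mathsf{Var}\,\chi .
\]
The bound \eqref{inf} does not see the values of $g$ below the smallest
service time. The next lemma controls them by means of \eqref{zero}.

\begin{lem}\label{lem0}
We have $\eps\leq C\Delta_1$, where $\Delta_1=\Delta+\int_1^\infty g$.
\end{lem}

\begin{proof}
We may assume $\Delta_1\leq1$. By \eqref{g},
$R(t)=\sum_{j\geq1}A^{*j}(t)-t$ for $t\geq0$. So $R(t)+t$ is continuous
and nondecreasing. Also
\[
R(t)=g(t)+\int_0^tR(t-x)\,\dd A(x)\geq g(t)\geq0 .
\]
Fix $\eta>0$ and $t^*$ with $\PP\{1+2\eta\leq\chi\leq t^*\}>0$. By
\eqref{zero}, $R(t_0)\leq C\Delta_1$ for some $t_0\in[1+2\eta,t^*]$. On
$[0,t_0]$ we then have $R\leq C$ and $\Ab\geq c$.

Let $0\leq s<s'\leq t\leq t_0$. Since $R(t-x)-x$ is nonincreasing in $x$,
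integration by parts gives
$\int_s^{s'}R(t-x)\,\dd g(x)\geq-Cg(s)-\int_s^{s'}g$. As
$\dd A=\Ab\,\dd x+\dd g$, it follows that
\begin{equation}\label{prop}
\int_{t-s'}^{t-s}R\leq C\Big(R(t)+g(s)+\int_s^{s'}g\Big).
\end{equation}

First take $t=s'=t_0$, and $s\in[1,1+\eta]$ with $g(s)\leq\Delta_1/\eta$.
This gives $\int_0^\eta g\leq\int_0^\eta R\leq C\Delta_1$. Next take $s=0$
and $s'=\eta$. This gives $\int_{t-\eta}^tR\leq C(R(t)+\Delta_1)$ for
$\eta\leq t\leq t_0$. In particular $R(t')\leq C(R(t)+\Delta_1)$ for some
$t'\in[t-\eta,t-\eta/2]$. Starting at $t_0$ and repeating this step at
most $2t^*/\eta$ times, we obtain
$\int_0^1g\leq\int_0^{t_0}R\leq C\Delta_1$.
\end{proof}

Let $\alpha$ and $\varphi=\beta\overline\alpha$ be the characteristic
functions of $\tau$ and $\zeta$, and let
$\hat g(\xi)=\int e^{i\xi x}g(x)\,\dd x$. The identity
$\dd A=\Ab\,\dd x+\dd g$ gives $(1-i\xi)\alpha(\xi)=1-\xi^2\hat g(\xi)$.
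Hence
\begin{equation}\label{al}
|\alpha(\xi)-(1-i\xi)^{-1}|\leq|\xi\hat g(\xi)|\leq|\xi|\eps .
\end{equation}
For $u>0$,
\[
\int_{\mathbb R}(g(x+u)-g(x))^2\,\dd x
=2\int_{\mathbb R} g(x)(g(x)-g(x+u))\,\dd x\leq2u\eps .
\]
Taking $u=1/M$ and using Parseval's identity and \eqref{al}, we get
\begin{equation}\label{L2}
\int_{-M}^M|\varphi|^2\leq\int_{-M}^M|\alpha|^2\leq C(1+M\eps).
\end{equation}
Since $1-|\varphi(\xi)|^2=\E(1-\cos\xi(\zeta_1-\zeta_2))$ and
$\PP\{1\leq|\zeta_1-\zeta_2|\leq2\}\geq c$, we also have
\begin{equation}\label{quad}
1-|\varphi(\xi)|\geq c\xi^2,\qquad|\xi|\leq1 .
\end{equation}

Esseen's inequality \cite[Chapter III]{P} states that
$\PP\{x\leq W\leq x+w\}\leq Cw\int_{-1/w}^{1/w}|\E e^{i\xi W}|\,\dd\xi$
for every real random variable $W$. Together with \eqref{L2} and
\eqref{quad}, it gives, for all $x$,
\begin{equation}\label{conc}
\PP\{x\leq\tau_1\pm\tau_2\leq x+w\}\leq C(w+\eps),\qquad
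\PP\{x\leq S_k\leq x+1\}\leq C/\sqrt k .
\end{equation}
Finally, $2(1-|\E e^{iW}|)=\min_{|\omega|=1}\E|e^{iW}-\omega|^2$.
Therefore any two real random variables satisfy
\begin{equation}\label{tri}
1-|\E e^{i(W\pm W')}|\leq2(1-|\E e^{iW}|)+2(1-|\E e^{iW'}|).
\end{equation}

\begin{lem}\label{lemL}
Fix $C_0\geq1$. Let $\eps/C_0\leq w\leq C_0\eps$ and
$\gamma=\min_{1\leq\xi\leq8/w}|1-\varphi(\xi)|$. If $\eps$ is small
enough, then
\[
\Delta\geq c\sqrt\gamma\int_1^\infty\big(g(y)-w\Ab(y)\big)^+\dd y .
\]
Here the constants may depend on $C_0$.
\end{lem}

\begin{proof}
Put $M=8/w$. We have $0<\gamma\leq2$, since $\zeta$ has a continuous
distribution. By \eqref{L2} and $|\varphi'|\leq2$, the set
$\{|\xi|\leq M:|\varphi(\xi)|\geq1/2\}$ is covered by at most $C$ unit
intervals. By \eqref{tri} and \eqref{quad}, two points of one unit
interval at which $|\varphi|\geq1-t$ are at most $C\sqrt t$ apart. So
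$\{|\xi|\leq M:|1-\varphi(\xi)|\leq t\}$ has measure at most $C\sqrt t$
for $t\leq1/2$. Summing over dyadic $t$, and using \eqref{L2} where
$|1-\varphi|>1/2$, we get
\begin{equation}\label{far}
\int_{1\leq|\xi|\leq M}\frac{|\varphi|^2}{|1-\varphi|}\,\dd\xi
\leq\frac C{\sqrt\gamma}.
\end{equation}

For $0<p\leq1/2$, let $\nu\geq2$ be independent of the walk, with
$\PP\{\nu=k\}=p(1-p)^{k-2}\leq2/k$. The characteristic function of $S_\nu$
is $\Psi=p\varphi^2/(1-(1-p)\varphi)$. Its denominator has modulus at
least $\max(p,|1-\varphi|/2)$.

The function $\kappa(x)=(1-x^2)(\sin x/x)^4$ lies below the indicator of
$(-1,1)$ and has integral $\pi/6$. Its Fourier transform is continuous and
vanishes outside $[-4,4]$. Hence, for $x\geq w/2$,
\[
2H(x-w/2,\,x+w/2)\geq\E\kappa\Big(\frac{2(S_\nu-x)}w\Big)
=\frac w{4\pi}\int_{-M}^M\hat\kappa(w\xi/2)e^{-i\xi x}\Psi(\xi)\,\dd\xi .
\]
By \eqref{far}, the part of the integral with $|\xi|\geq1$ has modulus at
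most $Cp/\sqrt\gamma$. In the remaining part substitute $\xi=u\sqrt p$. By
\eqref{quad} and dominated convergence, as $p,\eps\to0$ that part equals
\[
\sqrt p\Big(\frac\pi6\int_{\mathbb R}
\frac{e^{-iux\sqrt p}}{1+\sigma^2u^2/2}\,\dd u+o(1)\Big),
\]
uniformly in $x$. The last integral is a positive multiple of
$\exp(-x\sqrt{2p}/\sigma)$. Choose $\sqrt p=c_1\sqrt\gamma/(1+x)$ with a
small constant $c_1$. We obtain
\[
H(y,y+w)\geq\frac{cw\sqrt\gamma}{1+y},\qquad y\geq0 .
\]

It follows that $U(y,y+w)\geq cw\sqrt\gamma$ for all $y\geq0$. For
$y\leq2$ this holds because $U\geq H$. For $y>2$, \eqref{UH} and Lemma
\ref{lemU} give
\[
(y+w)U(y,y+w)\geq\int_{[0,y-1]}(y-x)H(y-x,y-x+w)\,U(\dd x)
\geq cw\sqrt\gamma\,y .
\]
By \eqref{inf}, there is $b\leq1$ with
$\int g(x+b)\,U(\dd x)\leq\Delta/B(1)$. By \eqref{g1},
$g(x+b)\geq(g(y)-w\Ab(y))^+$ on the set $\{y\geq1,\ y<x+b<y+w\}$.
Integrating over this set with respect to $U(\dd x)\,\dd y$ proves the
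lemma.
\end{proof}

\begin{lem}\label{lemR}
There is $\eta_0>0$ with the following property. If $\eps$ and $r$ are
small enough, then there is $\xi_0\asymp1/\eps$ such that
\[
|1-\varphi(\xi_0)|\leq Cr^2,\qquad
|\varphi(\xi)|\leq1-\eta_0\quad\text{for }1\leq|\xi|\leq\xi_0/2 .
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem0}, $\int_1^\infty g\geq2c_2\eps$ for some $c_2>0$ when
$r$ is small. Lemma \ref{lemL} with $w=c_2\eps$ shows that
$|1-\varphi|\leq Cr^2$ somewhere in $[1,C/\eps]$. In particular $r>0$.

Let $\eta_0\leq1/10$ be a small absolute constant, and let $\xi_1$ be the
least $\xi\geq1$ with $|\alpha(\xi)|\geq1-\eta_0$. By the preceding
paragraph and \eqref{al}, $\xi_1\asymp1/\eps$. Put $h_1=2\pi/\xi_1$. By
Chebyshev's inequality there is $z$ with
$\PP\{\|(\tau-z)/h_1\|\geq0.05\}\leq C\eta_0$, where $C$ is absolute.

Consider the points $y\in[1,2]$ with
$0.05\leq\langle(y-z)/h_1\rangle\leq0.1$. For small $\eps$ they form a set
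of measure at least $1/40$. For these $y$, \eqref{g2} with $u=0.85h_1$ and
the uniform closeness of $\Ab(y)$ to $e^{-y}$ give
\[
g(y)-0.75h_1\Ab(y)\geq0.01h_1-\PP\{y<\tau\leq y+0.85h_1\}.
\]
The event on the right implies $\|(\tau-z)/h_1\|\geq0.05$. So its
probability integrates over these $y$ to at most $C\eta_0h_1$. If $\eta_0$
is small, the integral in Lemma \ref{lemL} with $w=0.75h_1$ is therefore
at least $c\eps$. That lemma now gives $\xi_0\geq1$ with
$|1-\varphi(\xi_0)|\leq Cr^2$ and
\[
\xi_0\leq\frac8w=\frac{16}{3\pi}\,\xi_1<2\xi_1 .
\]
The minimality of $\xi_1$ gives both $\xi_0\geq\xi_1$ and the second
assertion.
\end{proof}

\subsection{The distance from the lattice}
Lemma \ref{lemR} says that $\chi$ deviates from a shifted lattice by about
$r$ spans at most. For Theorem \ref{thm2} we improve this to about $r^2$,
and we also bound the shift.

\begin{lem}\label{lemS}
Consider a sequence in $\NN$ along which $\eps\to0$ and $r\to0$, and fix
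$\eta'>0$. For all sufficiently late terms there are $h'\asymp\eps$ and
$z\in\mathbb R$ with
\[
\E\Big\|\frac{\chi-z}{h'}\Big\|\leq r^{2-\eta'},\qquad
\Big\|\frac z{h'}\Big\|\leq r^{1-\eta'} .
\]
\end{lem}

\begin{proof}
Fix $0<\eta<\min(\eta',1)/10$. In this proof, constants may also depend on
$\eta$ and on the sequence. Let $K$ be a power of $2$ with
$K\asymp r^{-2+\eta}$, so that $K\to\infty$ and $Kr^2\to0$. For a quantity
depending on an integer $k$, the symbol $o(1)$ means that it is
arbitrarily small for all $k_0\leq k\leq K$, once $k_0$ is large and the
term of the sequence is late enough.

Take $\xi_0$ from Lemma \ref{lemR} and put $h=2\pi/\xi_0$. Write
\[
\zeta=Y+hZ,\qquad Y\in h\mathbb Z,\quad -\tfrac12<Z\leq\tfrac12 ,
\]
and decompose each $\zeta_i$ in the same way. Since
$|1-\E e^{2\pi iZ}|\leq Cr^2$ and $\E\zeta=0$, the quantities $\E Z^2$,
$|\E Z|$ and $|\E Y|$ are at most $Cr^2$. Also $\E Y^2\to\sigma^2$, and
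$Y^2$ is uniformly integrable.

The function $\Phi(s,t)=\E e^{i(sY+tZ)}$ has period $\xi_0$ in $s$. For
$|s|\leq\xi_0/2$,
\[
c\min(s^2,1)\leq1-|\Phi(s,0)|\leq Cs^2 .
\]
For $|s|\leq1$ the lower bound is proved like \eqref{quad}. For $|s|\geq1$
it follows from Lemma \ref{lemR} and
$|\Phi(s,0)-\varphi(s)|\leq\pi\E|Z|$. By Parseval's identity and
\eqref{conc}, for every $t$,
\begin{equation}\label{P2}
\int_{-\xi_0/2}^{\xi_0/2}|\Phi(s,t)|^2\,\dd s
\leq\xi_0\PP\{Y_1=Y_2\}\leq C .
\end{equation}
Let $s_t\in[-\xi_0/2,\xi_0/2]$ maximize $|\Phi(\cdot,t)|$. Put
$a(t)=\Phi(s_t,t)$ and $\delta(t)=1-|a(t)|$, so that $a(0)=1$. By
\eqref{tri} and maximality,
\begin{equation}\label{peak}
1-|\Phi(s_t+u,t)|\geq\tfrac14(1-|\Phi(u,0)|)\geq c\min(u^2,1),
\qquad|u|\leq\xi_0/2 .
\end{equation}

\smallskip
\emph{Step 1: a local limit theorem.} We claim that, uniformly in
$t\in\mathbb R$ and in bounded $v$,
\begin{equation}\label{llt}
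\Phi(s_t+v/\sqrt k,\,t)^k=a(t)^ke^{-\sigma^2v^2/2}+o(1).
\end{equation}
Arguing along subsequences, we may assume that either
$k\delta(t)\to\infty$ or $\delta(t)=O(1/k)$. In the first case both sides
tend to zero.

In the second case put $W=e^{i(s_tY+tZ)}|a(t)|/a(t)$. Then $\E W=|a(t)|$
and $\E|W-1|^2=2\delta(t)$, so $\E WY^2\to\sigma^2$. Maximality of $s_t$
gives $\operatorname{Im}\E WY=0$. For every fixed $M$, the Cauchy--Schwarz
inequality gives
\[
|\operatorname{Re}\E WY|\leq|\E Y|+\E|Y|(1-\operatorname{Re}W)
\leq Cr^2+M\delta(t)+\big(2\delta(t)\,\E\{Y^2;|Y|>M\}\big)^{1/2}.
\]
By uniform integrability, $\E WY=o(k^{-1/2})$. Taylor's formula now gives
\[
\E We^{ivY/\sqrt k}=|a(t)|-\frac{\sigma^2v^2}{2k}+o(1/k),
\]
which proves \eqref{llt}.

Integrate $\Phi(s,t)^k$ over a period centred at $s_t$. Use \eqref{llt}
near the centre, and \eqref{P2} and \eqref{peak} elsewhere. Uniformly in
$t$, we get
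\[
\E\{e^{it(Z_1+\dots+Z_k)};\ Y_1+\dots+Y_k=0\}
=\frac h{\sigma\sqrt{2\pi k}}\big(a(t)^k+o(1)\big).
\]
Let $\mu_k$ be the law of $Z_1+\dots+Z_k$ given $Y_1+\dots+Y_k=0$. The
conditioning event has probability of order $h/\sqrt k$, and
\begin{equation}\label{mu}
\sup_t|\hat\mu_k(t)-a(t)^k|=o(1).
\end{equation}
For bounded $t$ we have $\Phi(0,t)=1+O(r^2)$, so $s_t=O(r)$ by
\eqref{peak}. Then \eqref{llt} with $v=-s_t\sqrt k$ gives $a(t)^k=1+o(1)$
for bounded $t$. Hence $\mu_k(-v,v)=1-o(1)$ for every fixed $v>0$.

\smallskip
\emph{Step 2: the deviations have one sign.} Put
$e_k=\E\{g(S_{k-1}+\chi_k);\,S_{k-1}>0\}$. By \eqref{inf} and $U\geq H$,
\begin{equation}\label{ek}
\sum_{k\geq2}e_k/k\leq\Delta\leq Crh .
\end{equation}
Fix $0<v<1$ and put $u=vh$. By \eqref{g3},
\[
e_k\geq\PP\{\zeta_k\leq0,\ 0<S_k<u\}-u\,\PP\{0<S_{k-1}<u-\zeta_k\}.
\]
By \eqref{conc}, the last probability is at most $C/\sqrt k$.

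By exchangeability, the first probability is the expectation, over the
event $\{0<S_k<u\}$, of the proportion of nonpositive steps among
$\zeta_1,\ldots,\zeta_k$. For a suitable $c>0$, the probability that fewer
than $ck$ of the first $k-2$ steps are nonpositive is exponentially small
in $k$. Given these steps, the event $\{0<S_k<u\}$ has probability at most
$Ch$, by \eqref{conc}. Consequently
\[
e_k\geq c\,\PP\{0<S_k<u\}-Che^{-ck}-\frac{Cvh}{\sqrt k}
\geq\frac h{\sqrt k}\big(c\mu_k(0,v)-Cv-o(1)\big).
\]
Since $v$ is arbitrary, Step 1 gives
$\mu_k(0,\infty)\leq C\sqrt k\,e_k/h+o(1)$.

By \eqref{ek}, the average of $\mu_j(0,\infty)+\mu_{k-j}(0,\infty)$ over
$k/4\leq j\leq3k/4$ is at most $Cr\sqrt k+o(1)=o(1)$. So for some such
$j$, the law $\mu_j*\mu_{k-j}$ gives mass $o(1)$ to $(0,\infty)$. In view
of \eqref{mu}, there are therefore random variables $Q_k\geq0$ with
\begin{equation}\label{Q}
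\sup_t|a(t)^k-\E e^{-itQ_k}|=o(1).
\end{equation}

\smallskip
\emph{Step 3: descent through the scales.} Put
$\Lambda_k(\lambda)=\E e^{-\lambda Q_k}$. For $x\geq0$ and $\lambda>0$,
\[
e^{-\lambda x}=\int_{\mathbb R}e^{-itx}
\frac{\lambda\,\dd t}{\pi(\lambda^2+t^2)}.
\]
Apply this to $Q_{2k}$ and to the sum of two independent copies of $Q_k$,
where $2k\leq K$. By \eqref{Q},
$\Lambda_{2k}(\lambda)=\Lambda_k(\lambda)^2+o(1)$ uniformly in $\lambda$.
Fix $k_0$ so that, for late terms, this error and the error in \eqref{Q}
are at most $\eta^2$.

Put $\varrho=2-2\eta$, and suppose that $\Lambda_{2k}(\lambda)\geq1-\eta$
with $k\geq k_0$. Concavity of $1-\Lambda_{2k}$ gives
\[
\Lambda_k(\varrho\lambda)^2\geq1-\varrho\eta-\eta^2=(1-\eta)^2 .
\]
By Step 1 and \eqref{Q}, $\Lambda_K(1)\to1$. Induction therefore gives
$\Lambda_k(\varrho^j)\geq1-\eta$ for $k=2^{-j}K\geq k_0$.

Put $D=K^{\log_2\varrho}$. Then $cr^{-2+5\eta}\leq D\leq K\leq r^{-2}$ and
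$\varrho^j\geq D/k$. Since $|1-e^{ix}|\leq3(1-e^{-x})$ for $x\geq0$, we
get $|a(t)|^k\geq1-4\eta\geq1/2$ for $0\leq t\leq D/k$. Thus
$\delta(t)\leq1/k$ for these $t$. Taking for $k$ a power of $2$ in
$(D/(2t),D/t]$, we conclude that
\begin{equation}\label{del}
\delta(t)\leq Ct/D,\qquad t\geq1 .
\end{equation}
If $D/t<2k_0$, so that this choice may be unavailable, \eqref{del} is
trivial.

\smallskip
\emph{Step 4: adjusting the span.} By \eqref{tri},
$1-|\Phi(2s_t,2t)|\leq4\delta(t)$. By \eqref{peak} and \eqref{del}, the
number $s_{2t}-2s_t$ is therefore within $C\sqrt{t/D}$ of $\xi_0\mathbb Z$
for $1\leq t\leq c_3D$, where $c_3>0$ is small. Let $l$ be maximal with
$2^l\leq c_3D$. Adding multiples of $\xi_0$ to $s_2,s_4,\ldots,s_{2^l}$ in
turn, we arrange that $|s_{2^{j+1}}-2s_{2^j}|\leq C\sqrt{2^j/D}$ for
$0\leq j<l$. Then $s=2^{-l}s_{2^l}$ satisfies
\[
|2^js-s_{2^j}|\leq C\sqrt{2^j/D},\qquad0\leq j\leq l .
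\]
In particular $|s|\leq C/\sqrt D$.

Put $Z^*=Z+sY$ and $h^*=h(1-sh)\asymp\eps$. Then
$\zeta-hZ^*\in h^*\mathbb Z$ and $\E(Z^*)^2\leq C/D$. By \eqref{tri} and
\eqref{del}, $1-|\E e^{i2^jZ^*}|\leq C2^j/D$ for $0\leq j\leq l$. The
difference $\widetilde Z$ of two independent copies of $Z^*$ thus
satisfies
\[
\PP\{2^{-j}<|\widetilde Z|\leq2^{1-j}\}
\leq C\,\E(1-\cos2^j\widetilde Z)\leq C2^j/D .
\]
Summing over $j$ gives $\E|\widetilde Z|\leq CD^{-1}\log D$.

Put $\rho=r^{1-3\eta}$. For late terms we have
$\E\|(\zeta_1-\zeta_2)/h^*\|\leq\rho^2$ and $\E\|\zeta/h^*\|\leq\rho$.
Conditioning on all but one of $\chi_1,\tau_1,\chi_2,\tau_2$, we find
$z,z'$ with
\begin{equation}\label{zz}
\E\Big\|\frac{\chi-z}{h^*}\Big\|\leq\rho^2,\qquad
\E\Big\|\frac{\tau-z'}{h^*}\Big\|\leq\rho^2,\qquad
\Big\|\frac{z-z'}{h^*}\Big\|\leq3\rho .
\end{equation}

\smallskip
\emph{Step 5: the shift.} Put $v=\|2z'/h^*\|$. We show that $v\leq C\rho$,
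and may assume $v\geq C_1\rho$ with $C_1$ large. Put $u=vh^*/8$. Call a
number good if it is within $u$ of $z'+h^*\mathbb Z$, and bad otherwise.
By \eqref{zz}, $\tau$ is bad with probability at most $8\rho^2/v$, and
$\chi$ with probability at most $32\rho/v$.

Let $V=\chi_1-\tau_1-\tau_2$. Let $\Omega$ be the event that $0<V\leq2$
and $\chi_1,\tau_1,\tau_2$ are good. For large $C_1$ we have
$\PP(\Omega)\geq c$. On $\Omega$, each point of $(V,V+u]$ is within $4u$
of $-z'+h^*\mathbb Z$, and is therefore bad. By \eqref{zero}, \eqref{g2}
and \eqref{conc},
\begin{align*}
\Delta\geq\E\{g(V);\Omega\}
&\geq cu-\PP\{\tau_3\text{ is bad},\
\chi_1<\tau_1+\tau_2+\tau_3\leq\chi_1+u\}\\
&\geq cvh^*-Ch^*\rho^2/v .
\end{align*}
Since $\Delta\leq C\rho h^*$, this gives $v\leq C\rho$. The lemma follows
from \eqref{zz}, with $h'=h^*/2$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm1}]
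The bound $\psi(x)=O(x)$ is part of Lemma \ref{lemE}.

\emph{Necessity.} Let $\xi\geq2\pi$, $h=2\pi/\xi$ and
$v=|1-\beta(\xi)|^{1/3}$. Then $\E\|\chi/h\|^2\leq Cv^3$. If $v\leq1/2$,
take $z=vh$. Chebyshev's inequality gives
$\E\langle(z-\chi)/h\rangle\leq Cv$, and Lemma \ref{lemE} yields
\[
\psi(2\pi c_0/\xi)\leq C\xi^{-1}|1-\beta(\xi)|^{1/6}.
\]
If $v>1/2$, the same inequality follows from $\psi(c_0h)\leq h$. This
proves necessity in (i) and (ii). In (iii) it gives
$\liminf_{\xi\to\infty}|1-\beta(\xi)|>0$, which implies Cram\'er's
condition. Indeed, suppose that $\xi_i\to\infty$ and
$\beta(\xi_i)\to\omega$ with $|\omega|=1$. Then
$\beta(j\xi_i)\to\omega^j$ for each $j\geq1$, and the powers $\omega^j$
come arbitrarily close to $1$.

\emph{Sufficiency.} For (i) this is Lemma \ref{lemQ}. Under the conditions
in (ii) and (iii), $B$ is nonlattice. By (i), it is then enough to bound
$r$ from below when $\eps$ and $r$ are small. Lemma \ref{lemR} gives
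$1-|\beta(\xi_0)|\leq Cr^2$, which proves (iii).

For (ii), put $\omega=\alpha(\xi_0)/|\alpha(\xi_0)|$ and $v=|1-\omega|$.
Then
\[
Cr^2\geq\E|e^{i\xi_0\tau}-\omega|^2
\geq\frac{v^2}4A\Big(\frac v{2\xi_0}\Big)\geq\frac{cv^3}{\xi_0}.
\]
Hence
\[
\xi_0^{-q}\leq|1-\beta(\xi_0)|\leq|1-\varphi(\xi_0)|+|1-\alpha(\xi_0)|
\leq C(r^2\xi_0)^{1/3},
\]
and so $r\geq c\eps^{(3q+1)/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
\emph{Upper bound.} Fix $0<\eta<1$, and for large $Q$ put
$\rho=Q^{-(1-\eta)/(2d-3)}$. The box $(0,\rho)\times(1-\rho^2,1)^{d-2}$
has volume $Q^{\eta-1}$. By \eqref{disc}, used with $\eta/2$, it contains
$q\theta\bmod1$ for some $q\in(Q,2Q]$.

Take $h=(b_2-b_1)/q$ and $z=h\langle b_1/h\rangle$. Then
$z\leq\rho h\leq C\rho^2$, and
\[
\langle(z-b_j)/h\rangle=\langle(b_1-b_j)/h\rangle\leq\rho^2,
\qquad 1\leq j\leq d .
\]
Lemma \ref{lemE} gives $\psi(c/Q)\leq C\rho/Q$. Since $\psi$ is monotone
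and $\eta$ is arbitrary, $\psi(x)\leq x^{1+1/(2d-3)+o(1)}$.

\emph{Lower bound.} By \eqref{disc}, $\theta_1$ is irrational, so $B$ is
nonlattice. Suppose that the lower bound fails. By Lemma \ref{lemQ}, there
are $p>1/(2d-3)$ and a sequence in $\NN$ with $0<\eps\to0$ and
$r\leq\eps^p$. Choose $p'$ with $1/(2d-3)<p'<p$, and put $\rho=\eps^{p'}$.
By Lemma \ref{lemS}, for late terms there is $h\asymp\eps$ with
\[
\|b_1/h\|\leq\rho,\qquad\|(b_j-b_1)/h\|\leq\rho^2\quad(2\leq j\leq d).
\]
Let $q\asymp1/\eps$ be the integer nearest to $(b_2-b_1)/h$. Then
$\|q\theta_1\|\leq C\rho$, and $\|q\theta_j\|\leq C\rho^2$ for $j\geq2$.

For any integer $M\geq1$, the points $q\theta,2q\theta,\ldots,Mq\theta$
therefore lie modulo $1$ in at most $2^{d-1}$ boxes, of total volume at
most $CM^{d-1}\rho^{2d-3}$. By \eqref{disc} with $Q=Mq$, for every
$\eta>0$,
\[
M\leq CM^dq^{-\lambda}+O((Mq)^\eta),\qquad
\text{where }\lambda=p'(2d-3)-1>0 .
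\]
For $M=\lfloor q^{\lambda/d}\rfloor$ and small $\eta$, this is false when
$q$ is large. The contradiction proves the lower bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A97} Abramov, V.M. (1997). On a property of a refusals stream.
\emph{Journal of Applied Probability}, 34, 800--805.

\bibitem{A01} Abramov, V.M. (2001). On losses in $M^X/GI/1/n$ queues.
\emph{Journal of Applied Probability}, 38, 1079--1080.

\bibitem{A05} Abramov, V.M. (2005). Continuity theorems for the $M/M/1/n$
queueing system. arXiv:math/0506227.

\bibitem{A08} Abramov, V.M. (2008). Bounds for the loss probability in
large loss queueing systems. arXiv:0804.2310.

\bibitem{A12} Abramov, V.M. (2012). Characterization theorem on losses in
$GI^X/GI^Y/1/n$ queues. arXiv:1204.5031.

\bibitem{AV} Azlarov, T.A. and Volodin, N.A. (1986).
\emph{Characterization Problems Associated with the Exponential
Distribution}. Springer, New York.

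\bibitem{F} Feller, W. (1971). \emph{An Introduction to Probability Theory
and Its Applications}, Vol.~II, 2nd ed. Wiley, New York.

\bibitem{N} Niederreiter, H. (1972). Methods for estimating discrepancy.
In \emph{Applications of Number Theory to Numerical Analysis}
(S.K.~Zaremba, ed.), 203--236. Academic Press, New York.

\bibitem{PRX} Pek\"oz, E.A., Righter, R. and Xia, C.H. (2003).
Characterizing losses during busy periods in finite buffer systems.
\emph{Journal of Applied Probability}, 40, 242--249.

\bibitem{P} Petrov, V.V. (1975). \emph{Sums of Independent Random
Variables}. Springer, Berlin.

\bibitem{R} Righter, R. (1999). A note on losses in $M/GI/1/n$ queues.
\emph{Journal of Applied Probability}, 36, 1240--1243.

\bibitem{S} Schmidt, W.M. (1964). Metrical theorems on fractional parts of
sequences. \emph{Transactions of the American Mathematical Society}, 110,
493--518.

\bibitem{W} Wolff, R.W. (2002). Losses per cycle in a single-server queue.
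\emph{Journal of Applied Probability}, 39, 905--909.

\end{thebibliography}

\end{document}
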